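# Sampling and Counting Integer Points in Shifted Polytopes at the Square-Root Scale

Claude

*Autonomous unpublished manuscript*

## Abstract

We study sampling and counting the points of a shifted lattice $u+\mathbb Z^d$ in a polytope with $n$ constraints. The classical method of Kannan and Vempala requires an inscribed ball of radius $d\sqrt{\log n}$. We show that for a typical shift, a standard deviation of $\sqrt d\cdot\text{poly-log}(d)$ in every direction suffices, whatever the number of constraints. At this scale, most shifts have a point count close to the volume and admit fully polynomial sampling and counting algorithms. The exponent $1/2$ is sharp for the comparison with volume. For a worst-case shift, both algorithmic problems remain NP-hard at standard deviation $d^{1-\gamma}$, for every $\gamma>0$. The proofs rest on two inequalities for log-concave densities. The first bounds the moments of the lattice count by those of a product of independent variables. The second shows that the coordinates can be ordered so that the harmonic mean of their nonlinear prediction errors is large.

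## 1 Introduction

Many problems in statistics and operations research ask for a random integer solution of a system of linear inequalities, or for the number of such solutions. A standard approach is to sample the continuous relaxation $\mathcal K=\{x\in\mathbb R^d\mid Ax\le b\}$ and then pass to the lattice. Chen, Dwivedi, Wainwright and Yu (2018) list contingency tables and mixed-integer programs among the motivations for their Vaidya and John walks. Their aim is a sampler that is insensitive to the number $n$ of constraints.

The continuous step has since improved considerably (Chen and Kook, 2026; Lu, 2026; Gu et al., 2026). For the passage to the lattice, the general benchmark is still the theorem of Kannan and Vempala (1997), which needs an inscribed ball of radius of order $d\sqrt{\log n}$. There is a clear obstruction below radius $d$. In a cube of side $L$, a typical point is within unit distance of about $d/L$ facets. Rounding such a point therefore distorts the distribution by a factor exponential in $d/L$.

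We ask whether this obstruction persists when the lattice is in a typical position relative to the polytope. For an axis-parallel box, the errors in different coordinates are independent, and they cancel once $L\gg\sqrt d$. A general polytope has no such independence. We prove that the same cancellation nevertheless occurs for every log-concave distribution.

**Our contributions:** Suppose that the covariance matrix dominates $\operatorname{diag}(\sigma_1^2,\dots,\sigma_d^2)$, and let $\kappa=\sum_i\sigma_i^{-2}$. For a uniform shift, we bound the $k$-th moment of the ratio of count to volume by $\exp(k^2\kappa\cdot\text{poly-log}(d))$. At $k=2$, boxes attain this bound up to the logarithms. We then give sampling and counting algorithms that are fully polynomial for most shifts when $\kappa\le1/\text{poly-log}(d)$. For cubes and regular simplices in any orientation, this lowers the required inradius from about $d$ to about $\sqrt d$.

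Section 2 sets up the problem and reviews earlier methods. Section 3 states the results, and Section 4 gives examples that delimit them. The proofs are in Section 5, and Section 6 discusses open questions.

**Notation:** We write $C,c$ for positive constants, which are universal unless stated otherwise. We write $h$ for differential entropy, $I(\cdot\,;\cdot)$ for mutual information and $\|\cdot\|_S$ for the gauge of a convex set $S$. The vector $G$ is standard Gaussian, and $G_F$ is $G$ with the coordinates outside $F$ set to zero. Running times count arithmetic operations.

## 2 Background and problem set-up

### 2.1 Shifted lattices

Let $X$ have a log-concave density $f$ on $\mathbb R^d$. For $u\in[0,1)^d$, define
$$N(u):=\sum_{x\in u+\mathbb Z^d}f(x),\qquad \pi_u(x):=\frac{f(x)}{N(u)}\quad\text{for }x\in u+\mathbb Z^d .$$
If $f$ is uniform on $\mathcal K$, then $N(u)=|\mathcal K\cap(u+\mathbb Z^d)|/\operatorname{vol}(\mathcal K)$, and $\pi_u$ is uniform on these points. The function $N$ is the density of $X$ modulo $\mathbb Z^d$. Hence $\mathbb E N(U)=1$ for a uniform shift $U$.

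Throughout, we are given positive numbers $\sigma_i$ with
$$\operatorname{Cov}(X)\succeq\operatorname{diag}(\sigma_1^2,\dots,\sigma_d^2),\quad\text{and we set}\quad\kappa:=\sum_{i=1}^d\sigma_i^{-2},\qquad\bar\kappa:=C_0\,\kappa\log^{\alpha_0}(2d).\tag{1}$$
The universal constants $C_0,\alpha_0$ are fixed in the proof of Theorem 3. If $\operatorname{Cov}(X)\succeq\sigma^2\mathbb I_d$, we can take $\kappa=d/\sigma^2$.

Fix an order of the coordinates. Let $f_j$ be the density of $(X_1,\dots,X_j)$, and let $g_j=f_j/f_{j-1}$ be the conditional density of $X_j$ given $X_{<j}$. Define
$$\phi_j:=\sup_t g_j(t\mid X_{<j}),\qquad\varepsilon_j:=\mathbb E\phi_j,\qquad v_j:=\mathbb E\operatorname{Var}(X_j\mid X_{<j}).$$

### 2.2 Passing from the polytope to the lattice

**Rounding:** One can round a continuous sample to the nearest lattice point and then apply a rejection step. Dyer, Kannan and Mount (1997) did so for contingency tables. For a general convex body this works at inradius $d^{3/2}$. The randomized rounding of Kannan and Vempala (1997) improves this to $d\sqrt{\log n}$.

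**Sequential sampling:** Klein (2000) samples a Gaussian on a lattice one coordinate at a time; see also Gentry, Peikert and Vaikuntanathan (2008). Chen, Diaconis, Holmes and Liu (2005) use sequential importance sampling for tables. Our algorithm has the same form. The new parts are the choice of order and the analysis for general log-concave densities.

**Random shifts:** The variance of the count under a random shift has been studied since Kendall (1948), chiefly for large dilates of a fixed body; see Schlie (2026). Flatness and covering theorems, such as those of Letwin, Reis and Rothvoss (2026), address the existence of lattice points in high dimensions.

### 2.3 Comparison of guarantees

| Method | Target | Required scale | Shifts |
|---|---|---|---|
| Nearest-point rounding | convex body | inradius $d^{3/2}$ | all |
| Kannan and Vempala | polytope | inradius $d\sqrt{\log n}$ | all |
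| Klein | Gaussian | deviation $\sqrt{\log d}$ | all |
| This paper | polytope, any $n$ | deviation $\sqrt d\cdot\text{poly-log}(d)$ | most |

**Table 1.** Scales at which lattice points can be sampled in polynomial time.

A convex body with covariance at least $\sigma^2\mathbb I_d$ contains a ball of radius $\sigma$ (Kannan, Lovász and Simonovits, 1995). The converse fails, so our hypothesis does not contain that of Kannan and Vempala. Nor could inradius replace deviation in Theorem 1. The pyramid of height $r$ over $[-r,r]^{d-1}$ has inradius of order $r$, but its height coordinate has mean $r/(d+1)$. For $r\ll d$ it is therefore far from uniform modulo one.

## 3 Main results

### 3.1 The sequential sampler

For a polytope, a draw from $g_j(\cdot\mid x_{<j})$ is the $j$-th coordinate of a uniform point in a section of $\mathcal K$. Each section is a polytope with at most $n$ constraints, so the Dikin and Vaidya walks apply to it.

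> **Algorithm 1: One trial, with parameters $(\tau,S,B)$**
>
> **Input:** a shift $u$, with the coordinates ordered as in Theorem 3.
>
> For $j=1,\dots,d$:
> 1. Draw $S$ independent values from $g_j(\cdot\mid x_{<j})$. Call a value a *hit* if it is within $\tau/2$ of $u_j+\mathbb Z$.
> 2. If there is no hit, reject. Otherwise let $x_j$ be the point of $u_j+\mathbb Z$ nearest to the first hit, and set $\hat r_j=\#\text{hits}/(S\tau)$.
> 3. If $f_j(x_{\le j})=0$, reject.
>
> **Accept-reject step:** Accept $x$ with probability $\min\{1,\hat w/B\}$, where $\hat w=\prod_j\hat r_j$.

We run independent trials and return the first accepted point. The estimate of the count is $B\operatorname{vol}(\mathcal K)$ times the frequency of acceptance.

### 3.2 Guarantees

**Theorem 1.** *For every log-concave density, every order of the coordinates and every $k\ge1$,*
$$\mathbb E N(U)^k\le\prod_{j=1}^d\cosh(k\varepsilon_j).\tag{2}$$
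*Under condition (1), it follows that $\mathbb EN(U)^k\le e^{k^2\bar\kappa/2}$. In particular, $\operatorname{Var}N(U)\le e^{2\bar\kappa}-1$.*

To state the algorithmic result, fix an accuracy $\beta\in(0,1)$. Let $e_\beta(u)$ be the larger of two errors at the shift $u$:

- the total variation distance between the law of the returned point and $\pi_u$;
- the probability that the estimated count has relative error above $\beta$.

**Theorem 2.** *Let $\mathcal K\subseteq\mathbb B(0,R)$ be a polytope with $n$ constraints whose uniform distribution satisfies (1). There is a randomized algorithm with running time*
$$(2d)^{C\bar\kappa}\cdot\operatorname{poly}\big(n,d,1/\beta,\log(2+R)\big)\qquad\text{such that}\qquad\int_{[0,1)^d}e_\beta(u)\,N(u)\,du\le\beta .$$

**Corollary 1.** *Suppose in addition that $\bar\kappa\le\delta/32$ for some $\delta\in(0,1)$. Then there is a set of shifts of measure at least $1-\delta$ with the following property. For every $u$ in this set and every $\epsilon\in(0,1)$, one can sample $\pi_u$ within total variation $\epsilon$, and count $\mathcal K\cap(u+\mathbb Z^d)$ within relative error $\epsilon$ with probability $1-\epsilon$. The running time is $\operatorname{poly}(n,d,1/\epsilon,1/\delta,\log(2+R))$.*

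Neither the hypothesis nor the set of shifts depends on $\epsilon$. For fixed $\delta$, the hypothesis holds whenever every direction has standard deviation at least $\sqrt d\cdot\text{poly-log}(d)$.

Both theorems use the following geometric statement.

**Theorem 3.** *Under condition (1), there is an order of the coordinates for which*
$$\sum_{j=1}^d\varepsilon_j^2\le6\sum_{j=1}^d\frac1{v_j}\le\bar\kappa .$$
*Such an order can be found with probability $1-\beta$ from $d\cdot\text{poly-log}(2d/\beta)$ draws from $f$ and its conditional distributions.*

For isotropic $X$, the slicing theorem of Klartag and Lehec (2025) bounds the geometric mean of the $v_j$ from below. Theorem 3 bounds their harmonic mean, at the price of logarithms and a choice of order.

### 3.3 Conjecture on the computational threshold

Section 4 shows that below $\sqrt d$ the volume can fail to predict the count, and local lattice walks can be unable to move. We do not prove a lower bound for all algorithms at this scale. Frozen solutions in the symmetric perceptron (Perkins and Xu, 2021) suggest that one holds.

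**Conjecture 1.** *For every $\gamma\in(0,1/2)$, no polynomial-time algorithm samples the integer points of a randomly rotated and shifted cube of side $d^{1/2-\gamma}$ with vanishing expected total variation error.*

### 3.4 Proof sketch

An interval of length $\ell$ contains between $\ell-1$ and $\ell+1$ lattice points, and $\ell$ on average. Moments can therefore only grow if we replace the lattice sum in one coordinate by a fair coin that lengthens or shortens all chords by one. Unlike a lattice sum, this operation preserves log-concavity, so it can be iterated. This gives (2). A variant in which the lengthening is optimized controls the weights of Algorithm 1.

For Theorem 3, we use the fact that small Gaussian noise on all coordinates adds little entropy. Concentrating the same total variance on a random set of $k$ coordinates adds no more on average. It follows that once $k$ random coordinates are integrated out, most others have conditional variance at least about $\sigma^2k/d$. Summing $d/(k\sigma^2)$ over $k$ gives the result.

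## 4 Examples

### 4.1 Boxes

Let $\mathcal K$ be an axis-parallel box with sides $L_i\in\{\frac12,\frac32,\dots\}$, so that $\kappa=12\sum_iL_i^{-2}$. Then $N(U)=\prod_i(1+\xi_i/(2L_i))$ for independent fair signs $\xi_i$. Consequently
$$\mathbb EN(U)^2\ge e^{\kappa/96}\qquad\text{and}\qquad\mathbb E\sqrt{N(U)}\le e^{-\kappa/384}.$$
The first bound shows that the second moment in Theorem 1 is sharp up to the logarithms in the exponent. The second shows that when $\kappa\to\infty$, the count is a vanishing fraction of the volume for most shifts.

### 4.2 Rotated cubes

Let $d$ be a power of two, let $H$ be orthogonal with entries $\pm d^{-1/2}$, and let $\mathcal K=\{x:\|Hx\|_\infty\le L/2\}$. For a nonzero $z\in\mathbb Z^d$,
$$\|Hz\|_1\ge\frac{\|z\|_2^2}{\|Hz\|_\infty}\ge\sqrt d\,\frac{\|z\|_2^2}{\|z\|_1}\ge\sqrt d .$$
Hence $\mathbb P[X+z\in\mathcal K]\le e^{-\|Hz\|_1/L}\le e^{-\sqrt d/L}$.

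At most $(2d+1)^s$ integer vectors have $\|z\|_1\le s$. Take $s=\sqrt d/(2L\log(2d+1))$. The expected number of lattice points of $\mathcal K$ that have another one within $\ell_1$-distance $s$ is then at most $e^{-\sqrt d/(2L)}$ times the expected total. So for $L\ll\sqrt d/\log d$, almost all points are isolated.

This example also shows why Theorem 3 is delicate. In every order $\varepsilon_d=\sqrt d/L$, so the last coordinate alone contributes a constant multiple of $\kappa$.

### 4.3 Worst-case shifts

**Proposition 1.** *Fix $\gamma\in(0,1)$, and consider polytopes with covariance at least $d^{2-2\gamma}\mathbb I_d$. Unless NP = RP, no randomized polynomial-time algorithm counts $\mathcal K\cap\mathbb Z^d$ within a factor $2$ or samples it within total variation $1/2$.*

*Proof.* Take a 3-CNF formula with $k$ variables and $p=O(k^3)$ clauses, and an integer $L$. For $t\in[-L,L]^k$, define $2k+p$ affine tests. For each variable $v$, the tests are $t_v/L-0.9$ and $-t_v/L-0.9$. For each clause, the test is $2+\sum\pm t_v/L$, summed over its three literals with their signs.

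Let $\nu(t)$ be the number of nonnegative tests. Then $\nu(t)\le k+p$. Equality implies that the signs of $t$ satisfy the formula, and every satisfying assignment gives equality at a point of $\{\pm L\}^k$.

For each test $\psi$, add $s=L\lceil\log_2(10(2L+1)^k)\rceil$ coordinates constrained by $0\le y\le L+\psi(t)/(20d)$, where $d=k+s(2k+p)$. Since $|\psi|\le5$, the number of integer points above an integer $t$ is $L^{d-k}(1+1/L)^{s\nu(t)}$. Also $(1+1/L)^s\ge10(2L+1)^k$. A satisfiable formula thus has at least ten times the count of any unsatisfiable one of the same size. Moreover, at least $10/11$ of its points encode satisfying assignments.

The polytope fills at least half of a box whose sides are all at least $L$. By fact (F2) below, its one-dimensional marginals have density at most $2\sqrt{12}/L$, and hence standard deviation at least $L/24$. Since $d=O(Lk^4\log L)$, the choice $L=k^{\lceil10/\gamma\rceil}$ gives $L/24\ge d^{1-\gamma}$ for large $k$. ∎

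## 5 Proofs

### 5.1 Auxiliary results

We use five known facts.

- **(F1)** Integrating out variables preserves log-concavity (Prékopa, 1973), and so does maximizing over them. A log-concave density is at most $Ce^{-c\|x\|_1}$, with constants depending on the density.
- **(F2)** A density on $\mathbb R$ with supremum $\phi$ and variance $v$ has $\phi^2v\ge1/12$. If it is log-concave, then $\phi^2v\le1$ and its fourth central moment is at most $Cv^2$ (Lovász and Vempala, 2007).
- **(F3)** For independent $X,Y,Z$, we have $h(X+Y+Z)-h(X+Y)\le h(X+Z)-h(X)$ when these entropies are finite (Madiman, 2008).
- **(F4)** A log-concave density on $\mathbb R^m$ has $\operatorname{Var}\log f(X)\le m$ (see Fradelizi, Madiman and Wang, 2016).
- **(F5)** Let $\mathcal L\subset\mathbb R^m$ be a convex body with centroid at the origin, not necessarily symmetric. Let $\Gamma$ be the centered Gaussian with the same covariance as the uniform distribution on $\mathcal L$. Then $\mathbb E\|\Gamma\|_{\mathcal L}\le C\log^\alpha(2m)$ for universal $C,\alpha$. This is the $M$-estimate of Bizeul and Klartag (2025).

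We write $M$ for the bound in (F5) at $m=5d$.

Let $F(y,s)$ be log-concave, and bounded and integrable in the real variable $s$. Let $\ell(y,a)$ be the length of the interval $\{s:F(y,s)>a\}$. For $t\in\mathbb R$, define
$$E_tF(y):=\int_0^{\sup_sF(y,s)}\big(\ell(y,a)+t\big)_+\,da .$$
For $t\ge0$, this equals $\int F\,ds+t\sup_sF$. Applying these operators from the last coordinate to the first, define $\Psi(t):=E_{t_1}\cdots E_{t_d}f$.

**Lemma 1.** *The function $(y,t)\mapsto E_tF(y)$ is log-concave. Moreover, $\Psi(t)\le\exp(\sum_j\varepsilon_jt_j)$ for all $t\in\mathbb R^d$.*

**Lemma 2.** *For every $j$, the following hold:*

*(a) $\mathbb E(\phi_j-\theta)_+\le\varepsilon_j^2/(2\theta)$ for all $\theta>0$;*

*(b) $1/12\le\varepsilon_j^2v_j\le6$;*

*(c) if $X_j'$ is an independent copy of $X_j$ given $X_{<j}$, then $\mathbb E(X_j-X_j')^4\le Cv_j^2$.*

**Lemma 3.** *If $\sum_j\varepsilon_j^2\le\bar\kappa$, then*
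$$\mathbb E\prod_j(1+\phi_j^2)^{1/4}\le\exp\big(24(1+\bar\kappa\log 2d)\big).$$

In the next two lemmas, $X$ is a log-concave vector in $\mathbb R^m$ with $m\le d$.

**Lemma 4.** *If $Z$ is an independent centered Gaussian with $\operatorname{Cov}(Z)\preceq\eta^2\operatorname{Cov}(X)$, then*
$$h(X+Z)-h(X)\le6+84\,\eta mM .$$

For $i\notin F\subseteq[m]$, let $v(i\mid F)$ be the expected variance of $X_i$ given all coordinates outside $F\cup\{i\}$.

**Lemma 5.** *Let $W\subseteq[m]$ satisfy $\operatorname{Cov}(X)\succeq\operatorname{Cov}(\sigma G_W)$. For $1\le k\le m$, set*
$$\Lambda=\log_2(2m),\qquad q=\lceil m/k\rceil,\qquad\rho_k^2=\frac{\sigma^2k}{mM^2\Lambda^2}.$$
*Let $F$ contain each element of $W$ independently with probability $1/q$. Then*
$$\mathbb E\sum_{i\in W\setminus F}\log_+\frac{\rho_k^2}{v(i\mid F)}\le168\,m\Big(\frac1k+\frac1\Lambda\Big).$$

We prove the lemmas in Sections 5.5 to 5.9.

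### 5.2 Proof of Theorem 1

Let $F$ be a log-concave function of $j$ variables with exponential decay, and fix $u_{<j}$. Define
$$A(u_j)=\sum_{x\in u_{\le j}+\mathbb Z^j}F(x),\qquad A_t=\sum_{y\in u_{<j}+\mathbb Z^{j-1}}E_tF(y).$$
An interval of length $\ell$ contains between $(\ell-1)_+$ and $\ell+1$ points of $u_j+\mathbb Z$, with mean $\ell$. Integrating over the level sets of $F$ gives
$$A_{-1}\le A(u_j)\le A_1,\qquad\mathbb EA(U_j)=A_0\le\tfrac12(A_{-1}+A_1).$$
On $[A_{-1},A_1]$, the function $a\mapsto a^k$ lies below its chord, and the chord is nondecreasing. Hence
$$\mathbb EA(U_j)^k\le\tfrac12\big(A_{-1}^k+A_1^k\big).$$

By Lemma 1, the functions $E_{\pm1}F$ are again log-concave, and they decay exponentially. We can therefore apply this step for $j=d,\dots,1$. With independent fair signs $\xi_j$, we obtain
$$\mathbb EN(U)^k\le\mathbb E\Psi(\xi)^k\le\mathbb E\exp\Big(k\sum_j\varepsilon_j\xi_j\Big)=\prod_j\cosh(k\varepsilon_j).$$
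The remaining claims follow from $\cosh a\le e^{a^2/2}$ and Theorem 3. ∎

### 5.3 Proofs of Theorem 2 and Corollary 1

Set $\theta=\beta/10$, and find the order of Theorem 3 with failure probability $\theta$. Choose
$$\tau=\frac{\theta^2}{3(1+\sqrt{d\bar\kappa})},\qquad S=\lceil d/\tau\rceil,\qquad B=\Big(\frac{3\,e^{20(1+\bar\kappa\log2d)}}{\theta^2}\Big)^5 .$$

**Step (A): one trial.** Let $\bar g_j$ be the convolution of $g_j$ with the uniform density on $[-\tau/2,\tau/2]$. Let $r_j$ and $\bar r_j$ be the periodizations of $g_j$ and $\bar g_j$ over $\mathbb Z$. Counting lattice points in level sets gives $|r_j-1|\le\phi_j$, and averaging gives $|\bar r_j-1|\le\phi_j$.

Given the past, the number of hits is binomial with parameters $S$ and $\tau\bar r_j(u_j)$. When it is positive, it is independent of the location of the first hit. Hence for $t\in u_j+\mathbb Z$,
$$\mathbb E[\hat r_j\mathbf 1\{x_j=t\}]=\bar g_j(t),\qquad\mathbb E[\hat r_j^2\mathbf 1\{x_j=t\}]\le\bar g_j(t)\big(\bar r_j(t)+1/d\big).$$

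On $\{f>0\}$, define
$$\tilde f(x)=\prod_j\bar g_j(x_j),\qquad w(x)=\prod_j\big(\bar r_j(x_j)+1/d\big),$$
and set $\tilde f=0$ elsewhere. Let $a(x)$ be $B$ times the probability that a trial with shift $x\bmod1$ accepts $x$. Since $(\hat w-B)_+\le\min\{\hat w,\hat w^2/B\}$, the two moment bounds give
$$0\le\tilde f-a\le\tilde f\min\{1,w/B\}.$$
It follows that
$$\|a-f\|_1\le2\|\tilde f-f\|_1+B^{-1/5}\,\mathbb E\,w(X)^{1/5}.\tag{3}$$

Unimodality gives $\|\bar g_j-g_j\|_1\le\tau\phi_j/2$. Replacing the conditional densities one at a time yields
$$2\|\tilde f-f\|_1\le\tau\sum_j\varepsilon_j\le\theta^2/3 .$$

For the second term of (3), note that
$$\mathbb E[\bar r_j(X_j)\mid X_{<j}]=1+\int_0^1(r_j-1)(\bar r_j-1)\le1+\phi_j^2 .$$
With $\Pi=\prod_j(1+\phi_j^2)$, this gives $\mathbb E[w/\Pi]\le(1+1/d)^d\le e$. By Hölder's inequality and Lemma 3,
$$\mathbb Ew^{1/5}\le\big(\mathbb E[w/\Pi]\big)^{1/5}\big(\mathbb E\Pi^{1/4}\big)^{4/5}\le e^{20(1+\bar\kappa\log2d)}.$$
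Thus $\|a-f\|_1\le2\theta^2/3$.

**Step (B): sampling the sections.** The polytope contains a ball of radius $r=\min_i\sigma_i\ge\kappa^{-1/2}$. Shrinking $\mathcal K$ about the center of this ball shows that $X$ is within $r_0$ of the boundary with probability at most $dr_0/r$.

Before sampling a section, we use linear programming to look for a ball of radius $r_0/2$ in it. This succeeds whenever the section has inradius at least $r_0$, and we reject the trial if it fails. For $r_0\le r\theta^2/(3d)$, this sets $a$ to zero only on a set of $f$-measure at most $\theta^2/3$. Hence we still have
$$\|a-f\|_1\le\theta^2 .$$

The center of the ball found is $(4R/r_0)$-central, meaning that it divides every chord in a ratio at most $4R/r_0$. From such a point, the Dikin walk (Kannan and Narayanan, 2012) or the hybrid Vaidya walk (Chen et al., 2018, Corollary 1) reaches total variation $\zeta$ in time $\operatorname{poly}(n,d,\log(R/(r_0\zeta)))$.

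The sections used to find the order pass through uniform points of $\mathcal K$, so they pass the same test with high probability. We choose $r_0/r$ and $\zeta$ inverse polynomial in $d/\theta$ and the total number of draws. The run with approximate draws then agrees with the run with exact draws except with probability $\theta$.

**Step (C): repetition.** Let
$$\Delta(u)=\sum_{x\in u+\mathbb Z^d}|a(x)-f(x)|,\qquad Z(u)=\sum_{x\in u+\mathbb Z^d}a(x).$$
Call $u$ *good* if $N(u)\ge\theta$ and $\Delta(u)\le\theta N(u)$. Since $\int\Delta\le\theta^2$, the other shifts have measure at most $2\theta$ under $N(u)\,du$.

At a good shift, $|Z/N-1|\le\theta$, and the law of an accepted point is within total variation $\theta$ of $\pi_u$. The acceptance probability is $Z/B\ge\theta/(2B)$. By Chebyshev's inequality, $\lceil2B/\theta^4\rceil$ trials estimate it within relative error $\theta$, except with probability $\theta$. In that event at least one trial accepts.

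We estimate $\operatorname{vol}(\mathcal K)$ with relative error and failure probability $\theta$ (Dyer, Frieze and Kannan, 1991). Adding the errors gives $\int e_\beta N\le6\theta\le\beta$. The running time follows from the choices of $S$ and $B$. ∎

*Proof of Corollary 1.* Theorem 1 gives $\operatorname{Var}N(U)\le4\bar\kappa$. Hence $N\ge1/2$ outside a set of measure $\delta/2$. By Theorem 2,
$$\int_{\{N\ge1/2\}}\sum_{i\ge1}2^ie_{4^{-i}}(u)\,du\le2 .$$
So outside a further set of measure $\delta/2$, we have $e_{4^{-i}}(u)\le2^{2-i}/\delta$ for all $i$. Run the algorithm with $\beta=4^{-i}$, where $i=\lceil\log_2(4/(\delta\epsilon))\rceil$. ∎

### 5.4 Proof of Theorem 3

The first inequality is Lemma 2(b). We build the order from the end, in blocks. At each stage, let $X$ denote the marginal on the $m$ coordinates not yet placed. It is log-concave and satisfies (1) with the same $\sigma_i$.

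**Choosing a block.** Suppose that $m\ge64$. Start with a pool $W$ of the $\lceil m/2\rceil$ coordinates with the largest $\sigma_i$, and let $\sigma$ be the smallest value among them. At least $m/2$ coordinates have $\sigma_i\le\sigma$, so $m/\sigma^2\le2\kappa$. Let $k_*$ be the largest power of two not exceeding $m/64$, and let $b=192\cdot168$.

For $k=1,2,4,\dots,k_*$, draw $F_k$ from the current pool as in Lemma 5. Call $i\in W\setminus F_k$ *rough* if $v(i\mid F_k)<e^{-b}\rho_k^2$. Keep the draw if all of the following hold:

- $|F_k|\le8k$;
- at most $\frac m{24}\big(\frac1k+\frac1\Lambda\big)$ coordinates are rough;
- $F_k=\emptyset$ when $k=1$.

By Markov's inequality and Lemma 5, each of the first two conditions fails with probability at most $1/8$. Also $\mathbb P[F_1=\emptyset]\ge1-|W|/m\ge0.49$. So a draw is kept with probability at least $1/3$. After keeping it, remove $F_k$ and the rough coordinates from the pool.

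In total, the sets $F_k$ remove at most $16k_*\le m/4$ coordinates. There are at most $\Lambda$ values of $k$, so at most $m/8$ coordinates are removed as rough. The final pool $W_*$ therefore has at least $m/8$ elements. Place the groups
$$W_*,\ F_{k_*},\ \dots,\ F_4,\ F_2$$
in this order after all the other unplaced coordinates.

**Cost of a block.** Each $i\in F_{2k}$ survived level $k$, and all of $F_k$ comes after it. Conditioning on fewer coordinates can only increase the expected variance. So in the final order, the prediction error of $X_i$ is at least $v(i\mid F_k)\ge e^{-b}\rho_k^2$. The same holds for $W_*$ with $k=k_*$.

Each group has at most $128k$ elements, where $k$ is the level it survived. The block thus contributes to $\sum_j1/v_j$ at most
$$\Lambda\cdot128\,e^bM^2\Lambda^2\,m/\sigma^2\le CM^2\Lambda^3\kappa .$$

**The remaining coordinates.** After $O(\log d)$ blocks we have $m<64$. Apply Lemma 4 with $Z=\sigma_iG_{\{i\}}$. Here $M$ may be replaced by a constant, because the proof uses (F5) only in dimension $5m$. Inequality (6) below, with $F=\emptyset$ and $\rho=\sigma_i$, then gives $v(i\mid\emptyset)\ge c\sigma_i^2$. So any order of these coordinates costs at most $C\kappa$.

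Altogether $\sum_j1/v_j\le CM^2\kappa\log^4(2d)$.

**Finding the order.** We have $v(i\mid F)=\frac12\mathbb E(X_i-X_i')^2$ for a conditionally independent copy $X_i'$. By Lemma 2(c), a median of means of $O(\log(2d/\beta))$ such pairs estimates it within a factor $2$, with failure probability polynomially small in $\beta/d$.

Declare $i$ rough when its estimate is below $e^{-b}\rho_k^2/2$. Then only rough coordinates are removed, and the cost grows by at most a factor $4$. Each level needs $O(\log(2d/\beta))$ attempts, and each attempt needs at most $m$ estimates. The values of $m$ decrease geometrically, which gives the stated number of draws. We fix $C_0$ and $\alpha_0$ to cover this cost. ∎

### 5.5 Proof of Lemma 1

The set $\{(y,s,z):F(y,s)>e^{-z}\}$ is convex. Its chord length $\ell(y,e^{-z})$ in the direction $s$ is therefore concave on its projection $D$. It follows that
$$\big(\ell(y,e^{-z})+t\big)_+\,e^{-z}\,\mathbf 1_D(y,z)$$
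is log-concave in $(y,z,t)$. Integrating over $z$ proves the first claim.

Apply this claim repeatedly, each time including the earlier parameters $t_i$ in $y$. This shows that $\Psi$ is log-concave. It is finite by (F1), and $\Psi(0)=1$.

Choose a point uniformly under the graph of $f_j$, and let $\ell_j$ be the length of the chord through it in direction $j$. Given $X_{<j}=y$, the height $a$ of this point has density $\ell(y,a)/f_{j-1}(y)$. Hence
$$\mathbb E[1/\ell_j\mid X_{<j}]=\phi_j,\qquad\Psi(te_j)=\mathbb E(1+t/\ell_j)_+ .\tag{4}$$
Since $\varepsilon_j<\infty$ by (F1), dominated convergence gives $\partial_j\Psi(0)=\varepsilon_j$.

The concave function $\log\Psi$ is finite near $0$ on every axis, and hence in a neighborhood of $0$. It therefore has a supergradient at $0$, which must equal $(\varepsilon_1,\dots,\varepsilon_d)$. ∎

### 5.6 Proof of Lemma 2

We drop the index $j$. By (4) and Lemma 1,
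$$\mathbb E(1-t/\ell)_+\le e^{-\varepsilon t}\qquad\text{for all }t\ge0.\tag{5}$$
Therefore $\mathbb E(t/\ell-1)_+\le e^{-\varepsilon t}-1+\varepsilon t\le\varepsilon^2t^2/2$. Jensen's inequality, with $t=1/\theta$, gives part (a).

Multiplying (5) by $t^{p-1}$ and integrating gives $\mathbb E\ell^p\le(p+1)!/\varepsilon^p$ for integers $p\ge1$. By Jensen's inequality,
$$\varepsilon^{-p}\le\mathbb E\phi^{-p}\le\mathbb E\ell^p\le(p+1)!\,\varepsilon^{-p}.$$
Together with (F2), the case $p=2$ gives part (b). The case $p=4$ gives $\mathbb E(X_j-X_j')^4\le C\varepsilon^{-4}$, and part (c) follows from part (b). ∎

### 5.7 Proof of Lemma 3

For $s>0$, set $W_d=f$ and
$$W_{j-1}=\sup_{0\le t\le s}e^{-t^2/(2s)}\,(I_j+tS_j),\qquad\text{where}\quad I_j=\int W_j\,dx_j,\quad S_j=\sup_{x_j}W_j .$$
The function $t^2/s$ is jointly convex. By Lemma 1 and (F1), each $W_j$ is therefore log-concave jointly in $(x_{\le j},s)$. In particular, the number $W_0(s)$ is log-concave in $s$.

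**Upper bound on $W_0$.** Using $e^{-a}\le1/(1+a)$, we find that
$$W_{j-1}-I_j\le\sup_{0\le t\le s}\Big(tS_j-\frac{t^2}{2s}I_j\Big)=s\int_0^1(S_j-\theta I_j)_+\,d\theta .$$
Integrating over $x_{<j}$ and summing over $j$, the left sides telescope to $W_0(s)-1$.

For $s\le1$, induction and (F1) give $0\le W_j-f_j\le Cse^{-c\|x\|_1}$, with constants depending on $f$. So $I_j$ and $S_j$ converge in $L^1$ to $f_{j-1}$ and $f_{j-1}\phi_j$ as $s\to0$. It follows that
$$\limsup_{s\to0}\frac{W_0(s)-1}s\le Q:=\sum_j\int_0^1\mathbb E(\phi_j-\theta)_+\,d\theta .$$
Since $\log W_0$ is concave and tends to $0$ at $0$, we get $W_0(s)\le e^{sQ}$ for all $s$. Splitting the integral at $\theta=1/d$ and using Lemma 2(a),
$$Q\le\sum_j\Big(\frac{\varepsilon_j}d+\frac{\varepsilon_j^2}2\log d\Big)\le1+\bar\kappa\log2d .$$

**Lower bound on $W_0$.** Take $s=48$, and define
$$R_j=\Big(\mathbb E\Big[\prod_{i>j}(1+\phi_i^2)^{1/4}\,\Big|\,X_{\le j}\Big]\Big)^2 .$$
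We show by downward induction that $W_j\ge f_jR_j$. The case $j=d$ is trivial. Put $\rho=(\int g_jR_j^{1/2})^2$, so that $R_{j-1}=(1+\phi_j^2)^{1/2}\rho$. Jensen's inequality gives $I_j\ge f_{j-1}\rho$.

Log-concavity gives $\sqrt{g_j(t)g_j(t_0)}\le g_j((t+t_0)/2)$ for every $t_0$. Integrating over $t$ gives $\int g_j^{1/2}\le2\phi_j^{-1/2}$. Therefore
$$\rho\le\sup(g_jR_j)\Big(\int g_j^{1/2}\Big)^2\le\frac4{\phi_j}\sup(g_jR_j),$$
which implies $S_j\ge f_{j-1}\rho\,\phi_j/4$.

Set $z=\sqrt3\,\phi_j$, $\theta=\min\{1,z/2\}$ and $t=\sqrt{48}\,\theta$. Then
$$W_{j-1}\ge f_{j-1}\rho\,(1+\theta z)e^{-\theta^2/2}\ge f_{j-1}\rho\,(1+z^2/3)^{1/2}=f_{j-1}R_{j-1}.$$
For $z\le2$, the middle inequality follows from $e^{z^2/4}\le1+z^2/2$. For $z\ge2$, it follows from $(1+z)^2/e\ge1+z^2/3$.

Combining the two bounds gives $R_0\le e^{48Q}$, which is the claim. ∎

### 5.8 Proof of Lemma 4

Adding independent noise increases entropy. After an affine change of variables, we may therefore assume that $\operatorname{Cov}(X)=\mathbb I_m$ and $Z=\eta G$. Write $f=e^{-V}$, $h_0=h(X)=\mathbb EV(X)$ and $p=4m$. Consider the convex body
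$$\mathcal L=\big\{(x,y)\in\mathbb R^m\times\mathbb R^p:\ \|y\|_\infty\le1-(V(x)-h_0)/p\big\}.$$
Its projection onto $\mathbb R^m$ is $\mathcal S=\{V\le h_0+p\}$. Its marginal density $g$ is proportional to $(1-(V-h_0)/p)_+^p$.

This expression is at most $e^{h_0}f$ everywhere. It is at least $e^{h_0-1}f$ where $|V-h_0|\le2\sqrt m$, and by (F4) this set has $f$-measure at least $3/4$. Hence $g\le4f$. By (F2), all one-dimensional marginals of $g$ are bounded by $4$, so $g$ has covariance at least $\mathbb I_m/192$.

Translate so that $\mathcal L$ has its centroid at the origin. Projecting the bound (F5) and applying Jensen's inequality gives $\mathbb E\|G\|_{\mathcal S}\le14M$.

Let $J=1+\lfloor\eta m\|G\|_{\mathcal S}\rfloor$ and $t=J/m$, so that $\eta G/t\in\mathcal S$. For $Y=X+\eta G$, convexity gives
$$V\Big(\frac Y{1+t}\Big)\le\frac{V(X)+t(h_0+p)}{1+t}.$$
Given $J$, bound the entropy of $Y$ by its cross-entropy with the density $(1+t)^{-m}f(\cdot/(1+t))$. Since $X$ is independent of $J$, this gives
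$$h(Y\mid J)\le h_0+\mathbb E[(p+m)t]=h_0+5\,\mathbb EJ .$$
Comparing with the distribution $2^{-j}$ on the positive integers shows that $J$ has Shannon entropy at most $\mathbb EJ$. Thus $h(Y)-h_0\le6\,\mathbb EJ\le6+84\,\eta mM$. ∎

### 5.9 Proof of Lemma 5

Write $\rho=\rho_k$ and $\psi(F)=h(X+\rho G_F)-h(X)$. This set function is nondecreasing, and it is submodular by (F3).

**Spreading the noise.** A Gaussian of variance $\rho^2$ is a sum of $q$ independent Gaussians of variance $\rho^2/q$. By (F3), adding them one at a time gives nonincreasing entropy increments. So for any independent log-concave vector $Y$,
$$\tfrac1q\,h(Y+\rho G_{\{i\}})+\big(1-\tfrac1q\big)h(Y)\le h\big(Y+\rho q^{-1/2}G_{\{i\}}\big).$$
Apply this to each $i\in W$ in turn, conditioning on the membership in $F$ of the coordinates not yet treated. Lemma 4, with $\eta=\rho/(\sigma\sqrt q)\le k/(mM\Lambda)$, then gives
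$$\mathbb E\psi(F)\le h(X+\rho q^{-1/2}G_W)-h(X)\le6+84\,k/\Lambda .$$

**Bounding the increments.** Let $D_i=\psi(F\cup\{i\})-\psi(F\setminus\{i\})$, which is independent of the event $i\in F$. Submodularity gives $\sum_{i\in F}D_i\le\psi(F)$. Therefore
$$\mathbb E\sum_{i\in W\setminus F}D_i=(q-1)\,\mathbb E\sum_{i\in F}D_i\le\frac mk\,\mathbb E\psi(F)\le84\,m\Big(\frac1k+\frac1\Lambda\Big).$$

**From entropy to variance.** Fix $F$ and $i\notin F$, and let $X'$ consist of the coordinates outside $F\cup\{i\}$. By data processing,
$$D_i=I\big(G_i;X+\rho G_{F\cup\{i\}}\big)\ge h(X_i+\rho G_i\mid X')-h(X_i\mid X')\ge\frac12\log\frac{\rho^2}{v(i\mid F)}.\tag{6}$$
In the last step, the first entropy is at least $h(\rho G_i)$, and the second is at most that of a Gaussian with variance $v(i\mid F)$. Since also $D_i\ge0$, the lemma follows. ∎

## 6 Discussion

We have shown that for a typical position of the lattice, counting and sampling integer points reduce to continuous sampling at standard deviation about $\sqrt d$. No condition on the number of constraints is needed. In the worst case the problems remain hard almost up to standard deviation $d$. Theorems 1 and 3 hold for all log-concave densities. They therefore also apply to mixed-integer sets, through the marginal on the integer coordinates, with $d$ counting only those coordinates.

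Several questions remain. Conjecture 1 is open, and we have not tried to optimize the constants or the powers of the logarithm. It would be natural to replace $\kappa$ by the trace of the inverse covariance. Finally, contingency tables with integer margins correspond to one particular shift, which our results do not cover. In view of Proposition 1, handling a prescribed shift will require a further assumption, such as an arithmetic condition on the facets.
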